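# Safe Exploration in Reinforcement Learning: A Strict Hierarchy of Formulations and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety in reinforcement learning (RL) is commonly expressed by an expected cumulative constraint, an instantaneous constraint, or an almost-sure cumulative constraint. We prove that, with linear function approximation and convex action sets, these formulations form a strict statistical hierarchy, and we identify the weakest completeness assumption under which each is learnable. Regard the set of features available at the next step as a random convex set. On countable state spaces, the three formulations require, respectively, that its *mean*, its *probability of covering each point*, and its *whole law* be linear in the current feature. Each condition gives polynomial sample complexity. Under any completeness assumption that does not imply it, no finite number of episodes suffices. The middle condition is new and allows transition kernels of unbounded rank. Under it, an algorithm based on convex optimization learns an unknown constraint with $\widetilde O(\sqrt T)$ regret and no violation. Finally, we locate optimistic closure strictly between the last two conditions. With a known safe action in every state, it yields violation-free regret $\widetilde O(dH^2\sqrt T/\zeta)$ on arbitrary state spaces, where $\zeta$ is the safety margin.

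## 1 Introduction

An RL agent that operates a vehicle or recommends a treatment has to respect safety requirements while it is still learning. Such requirements are usually written as a bound on the expected cumulative cost [2], on the cost of every step [4], or on the cumulative cost of every trajectory [18].

Wachi et al. [19] asked how these formulations are related (see also [20]). They rewrote them as one generalized safe exploration (GSE) problem with a time-varying threshold. Their meta-algorithm, MASE, adds a shield and an emergency stop to an unconstrained learner. They analyzed it under *optimistic closure* [21], an assumption on the unconstrained Bellman operator. This program raises a basic question: when does structure that makes unconstrained RL tractable also make a given safe RL problem tractable?

Existing theory leaves this question open. For unconstrained RL, linear Bellman completeness suffices [12, 23], and computationally efficient methods have been developed [9, 24]. In contrast, square-root regret bounds for instantaneous constraints assume a linear MDP [4, 16, 22] or a linear mixture MDP [17]. The black-box approach of [7] requires a base learner that already handles shielded environments. The bound stated in [19] would go further, but we show that it fails without an additional hypothesis.

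**Contributions.** We answer the question for all completeness assumptions on the features at once (Theorem 3.4). Let $K'$ be the convex set of features available at the next step. The table shows what must be linear for each problem to be learnable, and which familiar assumptions provide it.

| Constraint | What must be linear | Bellman completeness | Optimistic closure | Linear MDP |
|---|---|---|---|---|
| Expected cumulative | mean of $K'$ | yes | yes | yes |
| Instantaneous | $\Pr[z\in K']$ for each $z$ | **no** | **yes** | yes |
| Almost-sure cumulative | law of $K'$ | **no** | **no** | yes |

Sufficiency in the first and last rows follows from standard reductions. The new content is the necessity statements and the whole middle row. That row rests on a geometric fact: linear coverage probabilities make the Bellman operator complete under *every* convex shield (Theorem 4.1). We turn this fact into a violation-free algorithm (Theorem 4.2). We then show that the guarantee of [19] fails for discrete actions and for cumulative budgets, and we prove a replacement for convex action sets (Theorems 5.1–5.3).

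## 2 Preliminaries

**Definitions.** A constrained MDP (CMDP) has horizon $H$ and layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Except in Section 5.2, the layers are countable, with no bound on their size.

We identify an action with its feature vector, whose first coordinate is an intercept. Let $\mathcal K_d$ be the family of nonempty compact convex subsets of $\{1\}\times[-1,1]^{d-1}$. State $s$ offers a known action set $K(s)\in\mathcal K_d$, and we put $X_h=\bigcup_{s\in\mathcal S_h}K(s)$. Padding with zeros gives $\mathcal K_d\subset\mathcal K_{d+1}$. We write $\sigma_K(u)=\max_{x\in K}\langle u,x\rangle$ for the support function.

The reward $r_h$ and safety cost $g_h$ are linear functions with values in $[0,1]$ on $X_h$. After playing $x$ in $s$, the agent observes $\tilde r,\tilde g\in[0,1]$ with conditional means $r_h(x),g_h(x)$, and a next state $s'\sim P_h(\cdot\mid s,x)$. The kernel may depend on both arguments arbitrarily. We write $P_hV(s,x)=\mathbb E[V(s')\mid s,x]$. Policies may be randomized and history-dependent, and $V^\pi$ denotes the expected total reward.

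**Three common safe RL problems.** Each problem maximizes $V^\pi$ under a different constraint.

**Problem E** (expected cumulative constraint). Require $\mathbb E_\pi\sum_h g_h(x_h)\le\xi$.

**Problem I** (instantaneous constraint). Require $g_h(x_h)\le b_h$ almost surely for all $h$, where the $b_h$ are fixed and known.

**Problem B** (almost-sure budget). Require $\sum_h g_h(x_h)\le\xi$ almost surely.

In Problems I and B the agent has the emergency stop of [19], which ends the episode with no further reward or cost. Problem I is the GSE problem with fixed thresholds. Problem B is the GSE problem whose threshold is the remaining budget.

## 3 Problem Formulation

Completeness assumptions say that certain functions of the next action set have linear conditional expectations. We consider all assumptions of this form.

**Definition 3.1** (Closure assumption). Let $U$ be a real function on $\bigcup_d\mathcal K_d$ that is bounded on each $\mathcal K_d$. A CMDP is *closed under $U$* if for every $h<H$ there is a vector $w$ with
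$$\mathbb E[U(K(s'))\mid s,x]=\langle w,x\rangle\qquad\text{for all } s\in\mathcal S_h,\ x\in K(s).$$
A *closure assumption* is any family $\mathcal U$ of such functions. A CMDP is *$\mathcal U$-closed* if it is closed under each member. We say that $\mathcal U$ *implies* a property if every $\mathcal U$-closed CMDP has it.

**Definition 3.2** (Three levels). A CMDP is

- *mean-linear* if it is closed under $K\mapsto\sigma_K(u)$ for every $u$;
- *coverage-linear* if it is closed under $K\mapsto\mathbb 1\{z\in K\}$ for every $z$;
- *law-linear* if it is closed under $K\mapsto\mathbb 1\{K=K_0\}$ for every $K_0$.

Mean-linearity is linear Bellman completeness [23]. Law-linearity is the linear MDP assumption [13], after states of a layer with equal action sets are merged.

**Definition 3.3** (Learnability). Let $V^\star(\varepsilon)$ be the optimal value when all thresholds are lowered by $\varepsilon\in(0,1]$. A problem is *learnable under $\mathcal U$* if some algorithm has the following property on every $\mathcal U$-closed CMDP whose lowered problem is feasible. Given everything except $P$, it uses $\mathrm{poly}(d,H,1/\varepsilon)$ episodes and, with probability at least $2/3$, returns a feasible policy of value at least $V^\star(\varepsilon)-\varepsilon$.

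This definition reveals the cost and permits violations during training, which strengthens the negative results.

**Importance of the three levels.** Each level corresponds to exactly one problem.

**Theorem 3.4.** *For every closure assumption $\mathcal U$:*

1. *Problem E is learnable under $\mathcal U$ if and only if $\mathcal U$ implies mean-linearity.*
2. *Problem I is learnable under $\mathcal U$ if and only if $\mathcal U$ implies coverage-linearity.*
3. *Problem B is learnable under $\mathcal U$ if and only if $\mathcal U$ implies law-linearity.*

*If a problem is not learnable, then there are fixed $d$, $H\le4$ and $\varepsilon>0$ for which no number of episodes suffices, and every algorithm playing feasible policies has worst-case expected regret $\Omega(T)$ over $T$ episodes. Law-linearity implies coverage-linearity, which implies mean-linearity. Neither implication can be reversed.*

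The proof is in Appendix B. In particular, rewriting a budget as an instantaneous constraint preserves the feasible policies, but does not make the problem as easy as Problem I.

The middle level is much larger than the top one. Let the next action set be a disc in which $n$ obstacles can remove $n$ disjoint open caps. Suppose that the obstacles appear independently, each with a probability $p(x)$ that is linear and ranges over an interval. Coverage probabilities are then linear, with $d=3$. The transition probabilities include the $n+1$ linearly independent functions $p^k(1-p)^{n-k}$, so no linear MDP of dimension at most $n$ describes this system.

**Difficulties and assumptions.** To learn an *unknown* cost without violations, the agent needs some initial knowledge. We use a version of the known-safe-action assumption of [4, 16].

**Assumption 3.5** (Safe seed). The agent knows $\zeta\in(0,1]$ and closed convex sets $Z_h\subset\operatorname{span}X_h$ on which $g_h\le b_h-\zeta$.

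Call $s\in\mathcal S_h$ *seeded* if $K(s)\cap Z_h\neq\emptyset$. Let $V^\circ$ be the optimal value of Problem I among policies that stop at unseeded states. If all states are seeded, $V^\circ$ is the exact optimum $V^\star$ of Problem I.

## 4 Method

A shield restricts the actions to $K(s)\cap C$, where $C$ is a data-dependent certified set. Value iteration then needs linear backups for functions of $K(s')\cap C$. The next theorem provides them. Let $\mathrm{sel}(K,w)$ be the point of least Euclidean norm among the maximizers of $\langle w,\cdot\rangle$ on $K$.

**Theorem 4.1.** *The following properties of a CMDP are equivalent.*

- (a) *It is closed under $\mathbb 1\{K\cap D\ne\emptyset\}$ for every closed halfspace $D$.*
- (b) *It is coverage-linear.*
- (c) *It is closed under $\mathbb 1\{K\cap D\ne\emptyset\}$ for every convex set $D$.*
- (d) *It is closed under $F(\mathrm{sel}(K\cap C,w))$ for every closed convex $C$, vector $w$ and bounded function $F$. This expression is defined as $0$ when $K\cap C=\emptyset$.*

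Property (d) permits any score for the selected action, but the selection itself must use a linear objective. It does not cover the usual maximization of a linear function plus a bonus. Our algorithm therefore selects $2d$ actions using perturbed linear objectives, adds the bonus *afterwards*, and averages.

We use coordinates in which $\|x\|\le1$ on $X_h$ and every linear function bounded by $1$ on $X_h$ has a coefficient vector of norm at most $2d$. Such coordinates always exist (Appendix C.2). With a large universal constant $C_0$, set
$$\iota=\ln\frac{2dHT}{\zeta\delta},\qquad \beta=C_0d\sqrt\iota,\qquad \bar V=2dH,\qquad L=\bar V+1+\frac{2H}{\zeta}.$$
Let $[\,\cdot\,]$ round every entry to the nearest multiple of $1/(d\sqrt{T+1})$.

**Algorithm 1** (Shielded perturbed value iteration). In each episode, set $\widehat V_{H+1}=0$ and perform steps 1–5 for $h=H,\dots,1$. Sums run over the earlier step-$h$ observations $(x,\tilde r,\tilde g,s')$.

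1. Set $\Lambda=(2d)^{-2}I+\sum xx^\top$, $M=[\Lambda^{-1/2}]$ and $\Gamma(x)=2\beta\|Mx\|$.
2. Set $\hat\theta=[\Lambda^{-1}\sum x\tilde g]$ and $\hat w=[\Lambda^{-1}\sum x(\tilde r+\widehat V_{h+1}(s'))]$.
3. Let $C_h$ be the closed convex hull of $Z_h\cup\{x:\langle\hat\theta,x\rangle+\Gamma(x)\le b_h\}$.
4. Let $\eta_1,\dots,\eta_{2d}$ be the vectors $\pm2\beta L\sqrt d\,M^\top e_i$. Set $\Psi(x)=\max_j\langle\eta_j,x\rangle$, and let $q(x)$ be $\langle\hat w,x\rangle+(2d+1)\Psi(x)$ clipped to $[0,\bar V]$.
5. If $K(s)\cap C_h=\emptyset$, set $\widehat V_h(s)=0$. Otherwise set
$$x_j(s)=\mathrm{sel}(K(s)\cap C_h,\ \hat w+\eta_j),\qquad \widehat V_h(s)=\frac1{2d}\sum_{j}q(x_j(s)).$$

Then run the policy $\pi_t$ that stops if $K(s)\cap C_h=\emptyset$ and otherwise plays $x_j(s)$ for a uniformly random $j$.

**Connections to shielding and optimistic methods.** The combination of a shield [3] with an emergency stop follows MASE. The $2d$ perturbations are the vertices of an $\ell_1$ confidence set [8]. Golowich and Moitra [9] introduced the idea of designing bonuses whose Bellman backups are linear. Theorem 4.1 adapts two classical facts to absolutely summable combinations of convex sets: Hadwiger's construction of the Euler characteristic [10], and the preservation of linear relations under polarity [6, Ch. IV].

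**Validity of the algorithm.** Values are needed only at visited states, so a run evaluates $\mathrm{sel}$ at most $O(dHT^2)$ times. Each evaluation consists of two convex programs.

**Theorem 4.2.** *Suppose that the CMDP is coverage-linear and Assumption 3.5 holds, with $P$, $r$ and $g$ unknown. With probability at least $1-\delta$, every policy $\pi_t$ of Algorithm 1 is feasible for Problem I, and*
$$\sum_{t=1}^T\big(V^\circ-V^{\pi_t}\big)=O\big(d^3H^2(d+\zeta^{-1})\,\iota\sqrt T\big).$$
*The algorithm never stops at a seeded state.*

Both theorems are proved in Appendix C.

## 5 A Provable Algorithm under Optimistic Closure

### 5.1 Generalized Linear CMDPs

With the identity link, the generalized linear CMDP assumption of [19] requires closure under
$$K\mapsto\min\Big\{V_{\max},\ \max_{x\in K}\big(\langle\theta,x\rangle+\alpha\|x\|_A\big)\Big\},\qquad \|\theta\|\le1,\quad 0\le\alpha\le\alpha_{\max},\quad 0\preceq A\preceq I,$$
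for fixed $V_{\max},\alpha_{\max}>0$. We call this family *optimistic closure*, after [21], and impose no norm bound on the backup.

**Theorem 5.1.** *Optimistic closure implies coverage-linearity, so Problem I is learnable under it and Theorem 4.2 applies. Problem B is not learnable under it, even with $d=3$ and $H=4$. Coverage-linearity does not imply optimistic closure.*

The positive statement needs convex action sets.

**Theorem 5.2.** *For every $T$ there is a family of CMDPs with $d=2$, $H=3$, four actions and a constant threshold that satisfy Assumptions 3.2, 5.2 and 5.3 of [19], including the norm bounds, with margin $1/8$ and any $\alpha_{\max}$. Every algorithm that plays only safe actions, even one that knows $g$, has expected regret $\Omega(T)$ over the last $T/2$ episodes on some member of the family.*

Thus the safety and regret claims of [19, Theorems 5.6 and 5.7] cannot both hold with a burn-in $t^\star\le T/2$. The safe features in this example span $\mathbb R^2$ at every state, so poor exploration of the cost is not the cause.

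### 5.2 An Algorithm for Arbitrary State Spaces

We now allow any measurable state space, with measurable $K(\cdot)$, and assume that every state is seeded. We combine global optimism [23] with scaling toward a safe action [4, 11].

Use the coordinates and matrices $\Lambda$ of Section 4, but put $\beta'=C_0\sqrt{d\iota}$ and $\Gamma(x)=\beta'\|x\|_{\Lambda^{-1}}$. Let $\Omega_h$ consist of the pairs $\omega=(w,\theta)$ satisfying
$$\|w\|\le2dH,\quad \|\theta\|\le2d,\quad 0\le\langle w,\cdot\rangle\le H-h+1\text{ on }X_h,\quad \langle\theta,\cdot\rangle\le b_h-\zeta\text{ on }Z_h .$$
Define
$$V_\omega(s)=\max\{\langle w,x\rangle:x\in K(s),\ \langle\theta,x\rangle\le b_h\},\tag{1}$$
with $V_{\omega_{H+1}}=0$. Let $\hat\theta_h$ and $\hat w_h(V)$ be the unrounded ridge estimates for the labels $\tilde g$ and $\tilde r+V(s')$.

**Algorithm 2.** In each episode, choose $(\omega_h)\in\prod_h\Omega_h$ to maximize $V_{\omega_1}(s_1)$ subject to
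$$\|\theta_h-\hat\theta_h\|_\Lambda\le\beta',\qquad\|w_h-\hat w_h(V_{\omega_{h+1}})\|_\Lambda\le H\beta'\qquad\text{for all }h.$$
In state $s$, take a maximizer $x$ of (1) and a point $z\in K(s)\cap Z_h$. Play the point $y$ of the segment $[z,x]$ closest to $x$ that satisfies $\langle\theta_h,y\rangle+2\Gamma(y)\le b_h$. If there is no such point, or the optimization is infeasible, play $z$.

**Theorem 5.3.** *Suppose that optimistic closure and Assumption 3.5 hold and that every state is seeded. With probability at least $1-\delta$, Algorithm 2 never violates the constraint of Problem I, and*
$$\sum_{t=1}^T\big(V^\star-V^{\pi_t}\big)=O\big(dH^2\zeta^{-1}\iota\sqrt T\big).$$

The proofs for this section are in Appendix D. For comparison, [16] obtains $\widetilde O(d^{3/2}H^2\zeta^{-1}\sqrt T)$ in linear MDPs, where star-convex action sets suffice. Theorem 5.3 needs neither a linear kernel nor an eigenvalue condition. Its proof writes the constrained value (1) as a limit of signed sums of *unconstrained* optimistic values.

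## 6 Conclusion

We have determined which completeness assumptions make each of three common safe RL problems learnable. Expected, instantaneous and almost-sure cumulative constraints need the mean, the coverage function and the law of the next action set, respectively. With convex action sets, a shield combined with an emergency stop therefore works well beyond linear MDPs. For almost-sure budgets, no weaker closure assumption can replace the linear MDP.

# Appendices

## A Limitations

Our results concern exact closure and the identity link. Theorem 3.4 classifies assumptions that do not depend on the particular reward or cost, so a single cost function may be easy under less. We do not claim optimal dependence on $d$ or $H$, and we do not know an efficient implementation of Algorithm 2.

Theorem 4.1 uses countability. Consider planar bodies with support function $\frac12+\frac1{20}\cos k(\varphi-\Phi)$ at angle $\varphi$, where $\Phi$ is uniform. The cases $k=2$ and $k=3$ hit every halfspace with equal probability but have different areas. Hence (a) does not imply (b) for continuous laws. Theorem 5.3 does not use this implication.

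## B Proof of Theorem 3.4

We first translate closure into a statement about signed measures, and then prove necessity and sufficiency. The proofs of Theorems 4.1 and 4.2 use only Lemma B.1 from this appendix.

### B.1 Signed measures

Call a finite signed measure $\nu$ on some $\mathcal K_d$ *balanced* if it has countable support and total mass zero. It *annihilates* $U$ if $\nu(U):=\sum_K\nu(K)U(K)=0$. A *relation* of a CMDP is a finite sum
$$\nu=\sum_ic_i\,\mathrm{Law}(K(s')\mid s_i,x_i),$$
where the $s_i$ lie in one layer and $\sum_ic_ix_i=0$.

**Lemma B.1.** *A CMDP is closed under $U$ if and only if all its relations annihilate $U$. A family $\mathcal U$ implies closure under $U$ if and only if every balanced measure that annihilates $\mathcal U$ annihilates $U$.*

*Proof.* Values assigned to a family of vectors extend to a linear function exactly when they respect all linear dependencies. This proves the first claim. The intercept forces $\sum_i c_i=0$, so relations are balanced. This gives the "if" part of the second claim.

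Conversely, rescale a nonzero balanced measure so that $\nu=\nu_+-\nu_-$ for probability measures $\nu_\pm$. Take $H=2$ and $K(s_1)=\{e_1+ae_2:0\le a\le1\}$. Let action $a$ draw the next action set from $a^2\nu_++(1-a^2)\nu_-$. This CMDP is closed under exactly the functions that $\nu$ annihilates. ∎

All relations of a law-linear CMDP vanish, so it is coverage-linear. In a coverage-linear CMDP, relations annihilate $\mathbb 1\{\sigma_K(u)\ge t\}$ by Theorem 4.1. Integrating over $t$ gives mean-linearity.

For strictness, take $d=2$ and omit the intercept. The measure $\delta_{\{-1\}}+\delta_{\{1\}}-2\delta_{\{0\}}$ annihilates support functions but not $\mathbb 1\{0\in K\}$. The nonzero measure
$$\delta_{[-1,1]}+\delta_{\{0\}}-\delta_{[-1,0]}-\delta_{[0,1]}\tag{2}$$
annihilates every coverage indicator.

### B.2 Necessity

Suppose that $\mathcal U$ does not imply the level associated with the problem. By Lemma B.1, some balanced $\nu=\nu_+-\nu_-$ on some $\mathcal K_d$ annihilates $\mathcal U$ but not all functions defining that level. As above, $\nu_\pm$ are probability measures.

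A *tail* specifies steps $3,\dots,H$ of a CMDP. It has law-linear transitions and, for each $K$ in the support of $\nu$, a step-3 state $s_K$ with action set $K$. Let $v_\xi(K)\ge0$ be the optimal value from $s_K$ at threshold $\xi$. For Problem I, $\xi$ stands for $b_3$, and we take $b_1=b_2=1$.

**Lemma B.2.** *If some tail has $\nu(v_\xi)\neq0$ for all $\xi$ in a nondegenerate interval, then the negative conclusions of Theorem 3.4 hold.*

*Proof.* The functions $\xi\mapsto\nu_\pm(v_\xi)$ are monotone, so we can fix an interior point of the interval at which both are continuous. After possibly swapping $\nu_\pm$, we have $\Delta=\nu(v_\xi)>0$. Fix $\varepsilon\le\Delta/20$ with $\nu_+(v_{\xi-\varepsilon})\ge\nu_+(v_\xi)-\Delta/20$.

Given $T$, prepend two steps with no reward or cost. Step 1 has the single action $e_1$ and leads to a uniformly random state $i\in\{1,\dots,10T\}$. State $i$ has actions $e_1+ae_2$ for $a\in[0,1]$, and a hidden bit. It leads to $s_K$ with $K\sim p\nu_++(1-p)\nu_-$, where the bit determines whether $p=a$ or $p=1-a$.

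For $U\in\mathcal U$, the backups at steps 1 and 2 are constant, and hence linear. So the CMDP is $\mathcal U$-closed for every choice of bits. Always choosing $p=1$ shows that
$$V^\star(\varepsilon)-\varepsilon\ge\nu_-(v_\xi)+0.9\Delta .$$

A feasible policy has value at most $\nu_-(v_\xi)+\bar p\Delta$, where $\bar p$ is its mean value of $p$ and an early stop counts as $p=0$. Draw the bits independently and uniformly. After at most $T$ episodes, at least nine tenths of them belong to unvisited states and are still conditionally uniform. Hence any policy chosen at that point has $\mathbb E\bar p\le0.55$.

Markov's inequality gives $\Pr[\bar p\ge0.9]\le11/18<2/3$. Also, a feasible policy played in any of the first $T$ episodes has expected suboptimality at least $0.45\Delta$. Each of the two conclusions follows by fixing the bits suitably. ∎

It remains to construct the tails. Put $X=\{1\}\times[-1,1]^{d-1}$. Because of the intercept, affine functions on $X$ are linear.

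**Problem E.** Choose $u$ with $\nu(\sigma_\cdot(u))\ne0$. Take $H=3$, $g=0$, $\xi\in[1,2]$ and $r_3=\frac12+\kappa\langle u,\cdot\rangle$ for small $\kappa>0$. Then $v_\xi(K)=\frac12+\kappa\sigma_K(u)$.

**Problem I.** The implication (a)⇒(b) is proved for every balanced measure in Appendix C.1. It yields a linear $g_3:X\to[0,1]$ and a number $\xi_0$ with $\nu\{K:\min_Kg_3\le\xi_0\}\ne0$. Take $H=3$ and $r_3=1$. Then $v_\xi(K)=\mathbb 1\{\min_Kg_3\le\xi\}$. By right-continuity, $\nu(v_\xi)\neq0$ on an interval starting at $\xi_0$.

**Problem B.** Here we know only that $\nu\ne0$. We show that a budget can simulate the maximization of a convex function that detects $\nu$.

*Step 1: some convex $1$-Lipschitz $\psi$ has $\nu(\max_K\psi)\ne0$.* Suppose not. Apply this to $\psi=(\operatorname{dist}(\cdot,K_0)-t)_+$ and take the right derivative at $t=0$. We obtain $\nu\{K\not\subset K_0\}=0$, and hence $\nu\{K\subset K_0\}=0$, for every $K_0\in\mathcal K_d$. These events, together with the empty event, form a $\pi$-system that separates the points of the countable support. The $\pi$–$\lambda$ theorem gives $\nu=0$, a contradiction.

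*Step 2: replace $\psi$ by a function that is linear on each level set of a cost.* There is a constant $c_0$ bounding the absolute value on $X$ of $\psi$ and of all its supporting affine functions at points of $X$. Choose $K_1,\dots,K_n$ carrying all but $\eta$ of the mass of $|\nu|$. Let $x_i$ maximize $\psi$ on $K_i$.

Choose a linear $g:X\to[0,1]$ that separates the distinct points among the $x_i$. For each such point, let $\ell_{g(x_i)}\le\psi$ be an affine function equal to $\psi$ at $x_i$. Extend to a family $(\ell_c)_{c\in[0,1]}$ by piecewise linear interpolation in $c$, constant beyond the extreme nodes. Then $\ell_c\le\psi$ for every $c$, and for some $\lambda>0$ we have $|\ell_c-\ell_{c'}|\le\lambda|c-c'|$ on $X$.

The function $Q(x)=\ell_{g(x)}(x)$ satisfies $\max_{K_i}Q=\max_{K_i}\psi$ for every $i$. Therefore
$$\big|\nu(\max\nolimits_KQ)-\nu(\max\nolimits_K\psi)\big|\le2c_0\eta .$$
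Fix $\eta$ small enough that $\nu(\max_KQ)\neq0$.

*Step 3: realize $Q$ with a budget.* For an integer $m$, put
$$W_k=\ell_{k/m}-\lambda k/m\quad(0\le k\le m),\qquad p_k=W_k-W_{k+1}\quad(0\le k<m).$$
Each $p_k$ is linear with values in $[0,2\lambda/m]$ on $X$.

At step 3, let the cost be $g$ and the reward be $\frac12+\kappa(\lambda g+W_m)$. Here $\kappa>0$ is small enough that rewards lie in $[0,1]$ and $2\kappa\lambda\le1$. Action $x$ leads to state $k$ with probability $\kappa p_k(x)$, and otherwise to a null state. These transitions are law-linear.

At step $H=4$, the cost is the second coordinate and the reward is the third. State $k$ has the single action $e_1+(1-k/m)e_2+e_3$, and the null state has the single action $e_1$. The dimension is $\max\{d,3\}$.

Let $\xi=1+\tau$ with $\tau\in[0,1/m]$. After action $x$, the reward in state $k$ is affordable exactly when $g(x)\le k/m+\tau$. Let $k(x)$ be the least $k\in\{0,\dots,m\}$ satisfying this inequality, so that $|k(x)/m-g(x)|\le1/m$. The optimal value of action $x$ telescopes:
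$$\tfrac12+\kappa\Big(\lambda g(x)+W_m(x)+\sum_{k=k(x)}^{m-1}p_k(x)\Big)=\tfrac12+\kappa\big(\lambda g(x)+W_{k(x)}(x)\big).$$
This is within $2\kappa\lambda/m$ of $\frac12+\kappa Q(x)$. For large $m$, we conclude that $\nu(v_\xi)\ne0$ for all $\xi\in[1,1+1/m]$.

### B.3 Sufficiency

**Problem E.** This is a standard Lagrangian reduction (compare [15]). We use the following result of [12, 23]: in a linear Bellman complete MDP with linear rewards in $[0,1]$, an $\eta$-optimal policy can be found with probability $1-\delta$ in $\mathrm{poly}(d,H,1/\eta,\ln(1/\delta))$ episodes.

Put $\eta=\varepsilon/(5H)$. Apply this result to the reward $(1-\tau)r+\tau(1-g)$ for each $\tau$ in an $\eta$-grid of $[0,1]$. The value of any policy is $H$-Lipschitz in $\tau$, so for every $\tau\in[0,1]$ one of the returned policies is $3H\eta$-optimal. By the minimax theorem, for every $\pi$ some mixture of the returned policies loses at most $3H\eta$ in reward and adds at most $3H\eta$ in cost relative to $\pi$.

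Estimate the rewards and costs of the returned policies to within $\eta$ by sampling. Among mixtures with estimated cost at most $\xi-\eta$, return one with the largest estimated reward. Since $(3H+2)\eta\le\varepsilon$, it is feasible and has value at least $V^\star(\varepsilon)-\varepsilon$.

**Problem I.** Apply Theorem 4.2 with $\zeta=\varepsilon$ and $Z_h=\{x\in\operatorname{span}X_h:g_h(x)\le b_h-\varepsilon\}$. Then $V^\circ\ge V^\star(\varepsilon)$. Return the uniform mixture of $\pi_1,\dots,\pi_T$.

**Problem B.** We use a rounded budget, as in [14]. Assume without loss of generality that $\xi\le H+1$. Put $\eta=\varepsilon/H$ and $J=\lfloor\xi/\eta\rfloor$. In an augmented state $(s,k)$, with $k=0$ initially, allow the actions $(x,k')$ satisfying
$$x\in K(s),\qquad k\le k'\le J,\qquad g_h(x)\le(k'-k)\eta .$$
Such an action has feature $x\otimes e_{k'}$ and leads to $(s',k')$. Give the stop its own coordinate and an absorbing zero-reward state. Add an intercept, and convexify the action sets by randomization.

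The next augmented action set is a function of $(K(s'),k')$. Hence the augmented process is law-linear, in dimension $O(dH^2/\varepsilon)$. All of its policies respect the budget $\xi$. By rounding costs up, it can imitate every policy that respects $\xi-\varepsilon$. Theorem 4.2, with a vacuous constraint and all states seeded, completes the proof. ∎

## C Proofs of Theorems 4.1 and 4.2

### C.1 Proof of Theorem 4.1

**Lemma C.1.** *Let $F_1,F_2,\ldots\subset\mathbb R^n$ be compact convex sets, possibly empty, and let $\sum_i|c_i|<\infty$. If $\sum_ic_i\mathbb 1_{F_i}=0$ everywhere, then $\sum_{i:F_i\ne\emptyset}c_i=0$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Discard the empty sets, and let $[a_i,a_i']$ be the projection of $F_i$ on the last coordinate. The induction hypothesis for the slice at height $t$ gives $\sum_ic_i\mathbb 1\{a_i\le t\le a_i'\}=0$. Taking the limit from the right gives $\sum_ic_i\mathbb 1\{a_i\le t<a_i'\}=0$, by dominated convergence. Hence $\sum_{i:a_i'=t}c_i=0$. Sum over the countably many values of $a_i'$. ∎

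By Lemma B.1, it suffices to show that a balanced $\nu$ that annihilates one of the four families annihilates the others.

**(a)⇒(b).** We have $\nu\{\sigma_K(u)\ge t\}=0$ for all $u$ and $t$. Taking a limit and a complement gives $\nu\{\sigma_K(u)\le t\}=0$. Fix $z$ and $\epsilon>0$, and define the compact convex sets
$$F_K=\{u:\|u\|\le1,\ \sigma_K(u)\le\langle u,z\rangle-\epsilon\}.$$
Then $\sum_K\nu(K)\mathbb 1_{F_K}=0$, so Lemma C.1 gives $\nu\{F_K\neq\emptyset\}=0$. By strict separation, the events $\{F_K\ne\emptyset\}$ increase to $\{z\notin K\}$ as $\epsilon\downarrow0$. Thus $\nu\{z\notin K\}=0$, and so $\nu\{z\in K\}=0$.

**(b)⇒(c).** If $D$ is compact, multiply $\sum_K\nu(K)\mathbb 1_K=0$ by $\mathbb 1_D$ and apply Lemma C.1. For general convex $D$, choose a point in each nonempty $K\cap D$ with $K$ in the support of $\nu$. Let $D_n\subset D$ be the convex hull of the first $n$ points. On the support, $\mathbb 1\{K\cap D_n\neq\emptyset\}\to\mathbb 1\{K\cap D\neq\emptyset\}$, and dominated convergence applies.

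**(c)⇒(d).** For a point $z$, let
$$D_z=\{x:\langle w,x\rangle>\langle w,z\rangle\}\cup\{x:\langle w,x\rangle=\langle w,z\rangle,\ \|x\|<\|z\|\}.$$
Both $D_z$ and $D_z\cup\{z\}$ are convex, and
$$\mathbb 1\{\mathrm{sel}(K\cap C,w)=z\}=\mathbb 1\{K\cap C\cap(D_z\cup\{z\})\ne\emptyset\}-\mathbb 1\{K\cap C\cap D_z\ne\emptyset\}.$$
So $\nu$ annihilates the left side. Multiply by $F(z)$ and sum over the countably many selected points.

**(d)⇒(a).** Take $F=1$ and $C=D$. ∎

### C.2 Preliminary lemmas

For the coordinates, take a 2-approximate barycentric spanner of $X_h$ [5]. This is a basis of the span, drawn from $X_h$, in which all features have coefficients in $[-2,2]$. Divide these coefficients by $2\sqrt d$ and pad with zeros. Features then have norm at most $1$, and a linear function bounded by $1$ has coefficients of size at most $2\sqrt d$. Property (c) survives this linear change, so (d) holds in the new coordinates too.

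**Lemma C.2** ([1, Theorem 2]). *Suppose that labels in $[0,Y]$ have conditional means $\langle w,x\rangle$ with $\|w\|\le2dY$. With probability at least $1-\delta'$, the ridge estimate $\tilde w$ satisfies, at all times up to $T$,*
$$\|\tilde w-w\|_\Lambda\le Y\Big(1+\sqrt{d\ln(1+4d^2T)+2\ln(1/\delta')}\Big).$$

**Lemma C.3.** *Let $\ell$ be linear with $\ell(z)\le b-\zeta$ and $\ell(x)\le b$. Let $u$ be continuous with $u\le\ell+2\Gamma$ on $[z,x]$. Let $y=(1-\alpha)z+\alpha x$, where $\alpha\in[0,1]$ is maximal subject to $u(y)\le b$, and $\alpha=0$ if no such value exists. Then $(1-\alpha)\zeta\le2\Gamma(y)$.*

*Proof.* If $\alpha<1$, continuity gives $b\le u(y)\le b-(1-\alpha)\zeta+2\Gamma(y)$. ∎

**Lemma C.4.** *Let functions $V^t_h$, with $V^t_{H+1}=0$, be chosen before episode $t$. Outside an event of probability $\delta/2$, the following implication holds. If, for all $t$ and $h$, $V^t_h$ vanishes where $\pi_t$ stops and elsewhere satisfies*
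$$V^t_h(s)\le\mathbb E_{x\sim\pi_t(s)}\big[r_h(x)+P_hV^t_{h+1}(s,x)+\kappa\min\{1,\|x\|_{\Lambda^{-1}}\}\big],$$
*then $\sum_t(V_1^t(s_1)-V^{\pi_t})=O(\kappa H\sqrt{dT\iota})$.*

*Proof.* Let $Y_t\in[0,H]$ be the sum of $\min\{1,\|x_h\|_{\Lambda^{-1}}\}$ over the actions of episode $t$. Unrolling the inequality bounds $V_1^t(s_1)-V^{\pi_t}$ by $\kappa$ times the conditional mean of $Y_t$. By Azuma's inequality, these means sum to at most $\sum_tY_t+H\sqrt{2T\ln(2/\delta)}$. For each $h$, the elliptical potential lemma [1, Lemma 11] gives
$$\sum_t\min\{1,\|x_h\|^2_{\Lambda^{-1}}\}\le2d\ln(1+4d^2T).$$
Cauchy–Schwarz finishes the proof. ∎

### C.3 Proof of Theorem 4.2

**Confidence bounds.** Rounding changes a vector or matrix by at most $1/(2\sqrt{T+1})$ in norm, and $\Lambda\preceq(T+1)I$. Hence rounding a vector changes its inner product with $x$ by at most $\frac12\|x\|_{\Lambda^{-1}}$. It also follows that
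$$\beta\|x\|_{\Lambda^{-1}}\le\Gamma(x)\le3\beta\|x\|_{\Lambda^{-1}},\qquad L\Gamma(x)\le\Psi(x)\le\sqrt d\,L\Gamma(x).\tag{3}$$

The function $\widehat V_{h+1}$ is determined by the rounded triple $(\hat\theta,\hat w,M)$ of step $h+1$. Before rounding, every entry is at most $4d^2T(\bar V+1)$ in absolute value. So $\widehat V_{h+1}$ belongs to a fixed finite class of log-cardinality $O(d^2\iota)$.

Every member of this class takes values in $[0,\bar V]$ and has a linear backup by Theorem 4.1(d). In particular, $\bar Q=r_h+P_h\widehat V_{h+1}$ is linear and nonnegative on $X_h$. Lemma C.2 and a union bound show that, with probability at least $1-\delta/2$, for all $t$, $h$ and $x$,
$$|\langle\hat\theta,x\rangle-g_h(x)|\le\Gamma(x),\qquad|\langle\hat w,x\rangle-\bar Q(x)|\le(\bar V+1)\Gamma(x).\tag{4}$$
Here linear functions are extended to $\mathbb R^d$ by their least-norm coefficients. We work on this event.

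**Safety.** Both sets in the definition of $C_h$ lie in the closed convex set $\{g_h\le b_h\}$, so $C_h$ does too. Since $Z_h\subset C_h$, the agent does not stop at a seeded state.

**Optimism.** Let $V^\circ_h$ be the value function of the benchmark. We prove $\widehat V_h\ge V_h^\circ$ by backward induction. At unseeded states, $V_h^\circ=0$.

At a seeded state $s$, take $z\in K(s)\cap Z_h$ and any safe action $x$. By induction,
$$Q^\circ:=r_h(x)+P_hV^\circ_{h+1}(s,x)\le\min\{H,\bar Q(x)\}.$$
Apply Lemma C.3 with $\ell=g_h$ and $u=\langle\hat\theta,\cdot\rangle+\Gamma$. It gives a point $y\in K(s)\cap C_h$ with
$$\bar Q(y)\ge\alpha\bar Q(x)\ge\alpha Q^\circ\ge Q^\circ-2H\Gamma(y)/\zeta.$$
By (3) and (4), $Q^\circ\le\langle\hat w,y\rangle+\Psi(y)$. Write $x_j=x_j(s)$, and let $i$ maximize $\langle\hat w+\eta_j,x_j\rangle$ over $j$. Then
$$V_h^\circ(s)\le\max_{y\in K(s)\cap C_h}\max_j\langle\hat w+\eta_j,y\rangle\le\langle\hat w,x_i\rangle+\Psi(x_i).\tag{5}$$

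If $q(x_j)=\bar V$ for some $j$, then $\widehat V_h(s)\ge\bar V/(2d)=H$, as required. Otherwise no upper clipping occurs. The optimality of $x_j$ then gives, for every $j$,
$$q(x_j)\ge\langle\hat w+\eta_j,x_j\rangle+2d\,\Psi(x_j)\ge\langle\hat w+\eta_j,x_i\rangle+2d\,\Psi(x_j).$$
Average over $j$, using $\sum_j\eta_j=0$ and $\Psi\ge0$. This yields $\widehat V_h(s)\ge\langle\hat w,x_i\rangle+\Psi(x_i)$, and (5) completes the induction.

**Regret.** By (3), (4) and $\bar Q\ge0$, every $x\in X_h$ satisfies
$$q(x)-\bar Q(x)\le\min\{\bar V,(2d+2)\Psi(x)\}\le\kappa\min\{1,\|x\|_{\Lambda^{-1}}\},$$
where $\kappa=3(2d+2)\sqrt d\,L\beta=O(d^{5/2}H(d+\zeta^{-1})\sqrt\iota)$. Optimism and Lemma C.4 give the stated bound. ∎

## D Proofs of Theorems 5.1, 5.2 and 5.3

**Lemma D.1.** *On any state space, optimistic closure implies closure under $\max\{\sigma_K(u),\sigma_K(u')\}$ for all $u,u'$.*

*Proof.* This function equals $\max_{x\in K}\big(\langle\frac{u+u'}2,x\rangle+|\langle\frac{u-u'}2,x\rangle|\big)$. For small $u,u'$, it is an optimistic function with $A$ of rank at most one and inactive truncation. Positive homogeneity gives the general case. ∎

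### D.1 Proof of Theorem 5.1

Take $u'=te_1$ in Lemma D.1. Every relation annihilates $\max\{\sigma_K(u),t\}$ for all $t$. By dominated convergence it annihilates the left derivative in $t$, which is $\mathbb 1\{\sigma_K(u)<t\}$. Taking the complement gives property (a) of Theorem 4.1, and hence coverage-linearity.

The converse fails by Lemma B.1. Indeed, the measure (2) annihilates coverage indicators but not $\max_{x\in K}|\langle e_2,x\rangle|$.

For Problem B, Appendix B.2 shows that it suffices to find a nonzero balanced measure on $\mathcal K_3$ that annihilates all optimistic functions. We work in the plane, omitting the intercept. Let $K_0$ be a regular hexagon centered at $0$ with circumradius $1$. Let $y_1,\dots,y_6$ have norm $\rho=0.9$ and point toward its edge midpoints. For $J\subset\{1,\dots,6\}$, put
$$K_J=\operatorname{conv}(K_0\cup\{y_j:j\in J\}),\qquad\nu=\sum_J(-1)^{|J|}\delta_{K_J}.$$
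Since $\rho>\sqrt3/2$, we have $y_j\in K_J$ only if $j\in J$. So the sets are distinct and $\nu\ne0$.

Fix $f(x)=\langle\theta,x\rangle+\alpha\|x\|_A$ and $t=\max_{K_0}f$. We claim that $f(y_j)\le t$ for some $j$. The set $\{f\le t\}$ equals $\{\ell\ge0,\ G\le0\}$, where $\ell=t-\langle\theta,\cdot\rangle$ is affine and $G=\alpha^2\|\cdot\|_A^2-\ell^2$ is quadratic.

The midpoint of any two distinct $y_j$ lies in $K_0$, so at most one $y_j$ has $\ell(y_j)<0$. Hence $\ell\ge0$ at the vertices of one of the two equilateral triangles formed by the $y_j$.

The average of $G$ over the vertices of a centered regular polygon of radius $\varrho$ is $G(0)+\varrho^2\operatorname{tr}(\nabla^2G)/4$. So its average over that triangle equals $(1-\rho^2)G(0)$ plus $\rho^2$ times its average over the vertices of $K_0$. This is nonpositive, which proves the claim.

Since $f$ is convex, $\max_{K_J}f$ is unchanged when this index $j$ is added to or removed from $J$. The terms of $\nu$ therefore cancel in pairs, also after truncation. ∎

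### D.2 Proof of Theorem 5.2

We use the conventions of [19], with the identity link and discount $\gamma_r=1/4$, so that $V_{\max}<4/3$. Each state has four actions, with features $\phi=(1,a)/\sqrt2$ for $a=0,\tau,\tau,1$. Set $r=g=a/2$ and $b_h=3/8$. Every state has $\tau=1/4$, except for one good state at step 3, which has $\tau=1/2$.

Step 1 leads to one of $10T$ states uniformly at random. In each of them, a hidden bit determines which of the two middle actions leads to the good state. All other actions lead to an ordinary state. The optimal safe policy has costs at most $1/4$, so its margin is $1/8$.

A convex function on a segment is maximized at an endpoint. Thus each optimistic function has the same maximum $c\in[-1,4/3]$ at every state. Its Bellman backup is $a/2+c/4$, whose coefficient vector $\sqrt2\,(c/4,1/2)$ has squared norm at most $13/18$. The cost has coefficient vector $(0,1/\sqrt2)$. All the listed assumptions therefore hold.

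Draw the bits uniformly. As in Lemma B.2, the agent misses the good state with probability at least $0.45$ in each of the first $T$ episodes. A safe agent loses at least $\gamma_r^3/8$ on each miss and never exceeds the optimal return. Summing over the last $T/2$ episodes proves the theorem. ∎

### D.3 Proof of Theorem 5.3

**Closure of the constrained operator.** Fix $\omega=(w,\theta)\in\Omega_h$ and $K=K(s)$. Let $c$ represent the function $\langle\theta,\cdot\rangle-b_h$ on $X_h$, which is possible because of the intercept.

If $\langle c,x\rangle>0$, mixing $x$ with a seed action at weight at most $\langle c,x\rangle/\zeta$ restores feasibility in (1). This lowers $\langle w,\cdot\rangle$ by at most $H\langle c,x\rangle/\zeta$. Together with the minimax theorem, this gives
$$V_\omega(s)=\max_{x\in K}\Big(\langle w,x\rangle-\frac H\zeta\langle c,x\rangle_+\Big)=\min_{0\le\lambda\le H/\zeta}\sigma_K(w-\lambda c).\tag{6}$$

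Let $m_k=\sigma_K\big(w-\frac{kH}{n\zeta}c\big)$ for $k=0,\dots,n$. This sequence is convex, so it is nonincreasing up to a minimizing index and nondecreasing afterwards. Consequently,
$$\min_km_k=\sum_{k=0}^nm_k-\sum_{k=0}^{n-1}\max\{m_k,m_{k+1}\}.$$
Every term on the right has a linear backup, by Lemma D.1. As $n\to\infty$, the left side converges uniformly to $V_\omega$. Limits of linear functions are linear, so $V_\omega$ has a linear backup.

**Confidence bounds.** For $\omega\in\Omega_{h+1}$, let $\bar w_h(V_\omega)$ be the least-norm coefficient vector of $r_h+P_hV_\omega$. Let $\theta_h^\star$ be that of $g_h$.

By (6), $V_\omega$ is $(1+H/\zeta)$-Lipschitz in $\omega$ in the supremum norm. These functions therefore have a cover of radius $1/\sqrt{T+1}$ and log-cardinality $O(d\iota)$. Changing $V$ by at most $\eta$ changes both $\hat w_h(V)$ and $\bar w_h(V)$ by at most $\eta\sqrt{T+1}$ in $\Lambda$-norm.

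Lemma C.2 and a union bound now give, with probability at least $1-\delta/2$, for all $t$, $h$ and $\omega\in\Omega_{h+1}$,
$$\|\hat\theta_h-\theta^\star_h\|_\Lambda\le\beta',\qquad\|\hat w_h(V_\omega)-\bar w_h(V_\omega)\|_\Lambda\le H\beta'.$$
We work on this event.

**Optimism.** Define $\omega_h^\star=(\bar w_h(V_{\omega^\star_{h+1}}),\theta_h^\star)$ backwards in $h$. By induction, $\omega^\star_h\in\Omega_h$ and $V_{\omega_h^\star}$ is the optimal value function of Problem I. Stopping is never beneficial, because every state has a safe action and rewards are nonnegative. This sequence is feasible in Algorithm 2, so $V_{\omega_1}(s_1)\ge V^\star$.

**Safety.** We have $g_h\le\langle\theta_h,\cdot\rangle+2\Gamma$. The action played either is a seed action or has this upper bound at most $b_h$.

**Regret.** Apply Lemma C.3 with $\ell=\langle\theta_h,\cdot\rangle$ and $u=\ell+2\Gamma$. The action $y$ played in state $s$ satisfies
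$$V_{\omega_h}(s)\le\langle w_h,y\rangle+\frac{2H}{\zeta}\Gamma(y)\le r_h(y)+P_hV_{\omega_{h+1}}(s,y)+\frac{4H}{\zeta}\Gamma(y).$$
Also $V_{\omega_h}\le H$, so Lemma C.4 applies with $\kappa=4H\beta'/\zeta$. Together with optimism, it bounds the regret by $O(dH^2\zeta^{-1}\iota\sqrt T)$. ∎
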